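# The statistical rate in decentralized stochastic optimization on compact submanifolds: a threshold at dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ nodes minimize the average of their nonconvex costs over a compact submanifold of dimension $m$, using mean-square Lipschitz stochastic gradients. Recursive momentum reduces the squared gradient norm to $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ oracle calls, whereas estimating a single gradient to this accuracy takes order $\epsilon^{-1}$ calls. We ask when the latter, statistical rate can be attained. If $m\le5$, then $\widetilde{\mathcal O}(\epsilon^{-1})$ calls always suffice. This fails in every higher dimension. On spheres with $m\ge6$, and on every manifold with $m\ge11$, any algorithm needs $\epsilon^{-1-c/p}$ calls, even when the objective has $p$ bounded derivatives. The order $1/p$ of the excess exponent is sharp. It is attained, with linear speedup, by a recursive momentum method that uses one sample and one consensus step per iteration. The same method attains the statistical rate for analytic problems in every dimension.

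## 1. Introduction

Principal component analysis and subspace learning on data held by several machines lead to the problem

$$\min\ \frac1n\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M. \tag{1.1}$$

Here $\mathcal M\subset\mathbb R^d$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $m\ge1$. Node $i$ sees $f_i$ only through a stochastic first-order oracle (SFO). Throughout, $\epsilon$ bounds the *squared* gradient norm of $f=\frac1n\sum_i f_i$.

Deng and Hu [6] showed that their method DPRSRM solves (1.1) with $\mathcal O(\epsilon^{-3/2})$ calls per node. This exponent is optimal in Euclidean space [2], but the hard instances there grow in dimension and diameter as $\epsilon\to0$. On a fixed manifold, the evident obstruction is only the cost $\epsilon^{-1}$ of estimating one gradient. We determine the dimensions in which finding a stationary point never costs more than this, up to logarithms.

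### 1.1. Related works

Decentralized Riemannian SGD has complexity $\mathcal O(\epsilon^{-2})$ [4]. The exponent $3/2$ comes from recursive estimators [5, 7], which have been combined with Riemannian steps [20] and with gradient tracking and linear speedup [18]. DPRSRM uses them together with the single-step projected consensus of [13]. Better rates are known under convexity [9] or a global Kurdyka–Łojasiewicz inequality [8].

For exact oracles, the study of fixed dimension goes back to Vavasis [17]. It was advanced by the trapping methods of Bubeck and Mikulincer [3] and of Hollender and Zampetakis [12]. Sharp exponents were recently obtained in [15, 16, 21]. In particular, Ou, Paudice and Wang [15] show that gradient descent first has the optimal exponent on $\mathbb R^m$ at $m=6$. That is a different threshold from ours: an exact-oracle lower bound cannot exceed order $\epsilon^{-1}$, which gradient descent attains.

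Our low-dimensional method combines the trapping invariant of [12] with multilevel Monte Carlo [11]. Our lower bound borrows hidden descending paths from [1, 3, 17] and rare, amplified oracle responses from [2]. Hidden exits and a coupling at a random breakpoint also appear in [15].

### 1.2. Contribution

- **The critical dimension is five.** The rate $\widetilde{\mathcal O}(\epsilon^{-1})$ is attainable on all compact $m$-manifolds if and only if $m\le5$. No finite amount of smoothness changes this. The lower bound allows randomization, free communication and reuse of samples. Its new ingredients are thin trees whose branches all appear to end, and slopes that can be decoded only from inside the tree.
- **Recursive momentum is nearly optimal for smooth objectives.** We move the clipping in DPRSRM from the local estimator to the step. The complexity is then governed by the size of the set of near-critical values of $f$.

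| Result | Setting | SFO calls per node, on average |
|---|---|---|
| [4] | Stiefel manifold | $\mathcal O(\epsilon^{-2})$ |
| [6] | any $\mathcal M$ | $\mathcal O(\epsilon^{-3/2})$ |
| Theorem 3.3(a) | $m\le5$ | $\widetilde{\mathcal O}(n^{-1}\epsilon^{-1})$ |
| Corollary 3.5 | $f\in C^p$ | $\widetilde{\mathcal O}(n^{-1}\epsilon^{-1-\frac{m-1}{2(p-1)}})$ |
| Corollary 3.5 | $\mathcal M$, $f$ analytic | $\widetilde{\mathcal O}(n^{-1}\epsilon^{-1})$ |
| Theorem 3.3(b) | $f\in C^p$; $S^m$ with $m\ge6$, or $m\ge11$ | $\Omega(n^{-1}\epsilon^{-1-\frac1{400p}})$ |

### 1.3. Notation

We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$, $\mathcal P_{\mathcal M}$ for a fixed nearest-point map, and $\operatorname{dist}$ for geodesic distance. Given local variables $x_i$, their stack is $\mathbf x$, their Euclidean mean is $\hat x$, and $\bar x=\mathcal P_{\mathcal M}(\hat x)$. The stacks $\hat{\mathbf x}$ and $\bar{\mathbf x}$ consist of $n$ copies of these means.

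Norms $\|\cdot\|_{C^p}$ refer to a fixed finite atlas. Constants $c,C>0$ depend only on $\mathcal M$, $p$ and the oracle constants. Those in $\mathcal O_W(\cdot)$ may also depend on the network. A tilde hides logarithmic factors.

## 2. Preliminary

### 2.1. Stationary point

**Definition 2.1** (cf. [6]). A random tuple $\mathbf x\in\mathcal M^n$ is $\epsilon$-stationary if $\frac1n\mathbb E\|\mathbf x-\bar{\mathbf x}\|^2\le\epsilon$ and $\mathbb E\|\operatorname{grad}f(\bar x)\|^2\le\epsilon$.

### 2.2. Geometry and near-critical values

By compactness, $P_x$ is Lipschitz in $x$, and $\operatorname{dist}(x,y)\le C\|x-y\|$. For $x,y\in\mathcal M$ and $u\in T_x\mathcal M$,

$$\|(I-P_x)(y-x)\|\le C\|y-x\|^2,\qquad \|\mathcal P_{\mathcal M}(x+u)-x-u\|\le C\|u\|^2. \tag{2.1}$$

If $\operatorname{grad}f$ is Lipschitz, integration along a geodesic gives

$$|f(y)-f(x)-\langle\operatorname{grad}f(x),y-x\rangle|\le C\|y-x\|^2. \tag{2.2}$$

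With $|\cdot|$ denoting Lebesgue measure on $\mathbb R$, define

$$\Sigma_f(\gamma)=\{f(x):\|\operatorname{grad}f(x)\|\le\gamma\},\qquad \Lambda_f(\delta)=\sum_{j\ge0}\frac{|\Sigma_f(2^j\delta)|}{2^j\delta}.$$

**Lemma 2.2.** Let $0<\delta\le1$.

(i) Always $\Lambda_f(\delta)\le2(\max f-\min f)/\delta$.

(ii) If $m,p\ge2$ and $\|f\|_{C^p}\le1$, then $\Lambda_f(\delta)\le C\delta^{-(m-1)/(p-1)}$.

(iii) If $\mathcal M$ and $f$ are real analytic, then $\sup_\delta\Lambda_f(\delta)<\infty$.

*Proof.* Part (i) is immediate. Yomdin's quantitative Sard theorem [19], applied in each chart, covers $\Sigma_f(\gamma)$ for $\gamma\le1$ by $C\gamma^{-m/(p-1)}$ intervals of length $\gamma^{p/(p-1)}$. This gives (ii).

For analytic $f$, the Łojasiewicz inequality [14] states that $|f(x)-f(x_*)|^{\vartheta}\le C_f\|\operatorname{grad}f(x)\|$ near each critical point $x_*$, for some $\vartheta<1$. By compactness, $|\Sigma_f(\gamma)|=\mathcal O(\gamma^{1/\vartheta})$ for a single such $\vartheta$. This gives (iii). ∎

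## 3. Problem setup and the proposed method

### 3.1. Problem setup

We use the oracle and network conditions of [6], with fixed $L,\nu>0$.

**Assumption 3.1.** The nodes draw independent samples $\xi$. An SFO call at node $i$ returns $g_i(x,\xi)\in T_x\mathcal M$, where $\mathbb Eg_i(x,\xi)=\operatorname{grad}f_i(x)$ and

$$\mathbb E\|g_i(x,\xi)-\operatorname{grad}f_i(x)\|^2\le\nu^2,\qquad \mathbb E\|g_i(x,\xi)-g_i(y,\xi)\|^2\le L^2\|x-y\|^2 .$$

Each $\operatorname{grad}f_i$ is then $L$-Lipschitz. It vanishes at a minimizer of $f_i$, so it is bounded by $G=L\operatorname{diam}\mathcal M$. Calling a uniformly random node therefore gives an oracle $g$ for $f$ with the same $L$ and variance at most $\nu^2+G^2$.

**Assumption 3.2.** The mixing matrix $W$ is nonnegative, symmetric and doubly stochastic. Its second largest singular value satisfies $\sigma_2<1$.

For an integer $p\ge2$, consider all instances that satisfy Assumption 3.1 and $\|f\|_{C^p}\le1$. Let $\mathsf K_p(\epsilon)$ be the least number of SFO calls, summed over the nodes, with which a randomized algorithm returns an $\epsilon$-stationary tuple on each of them. Communication and computation are free, and a call may reuse any earlier sample.

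### 3.2. The algorithm

**Algorithm 1.** Given integers $k_0,K\ge1$, put

$$\tau=\frac1{k_0},\qquad\delta=\sqrt{\frac\tau n},\qquad\tau_k=\max\Big\{\tau,\frac1{k+1}\Big\},\qquad\alpha_k=\tau\,\mathbf 1_{\{k\ge k_0\}}.$$

Start from a common point $x_{i,-1}=x_{i,0}\in\mathcal M$, with $d_{i,-1}=s_{i,-1}=0$. For $0\le k<k_0+K$, node $i$ draws $\xi_{i,k}$ and computes

$$\begin{aligned}
d_{i,k}&=g_i(x_{i,k},\xi_{i,k})+(1-\tau_k)\big(d_{i,k-1}-g_i(x_{i,k-1},\xi_{i,k})\big),\\
s_{i,k}&=\textstyle\sum_jW_{ij}s_{j,k-1}+d_{i,k}-d_{i,k-1},\\
u_{i,k}&=P_{x_{i,k}}s_{i,k},\qquad v_{i,k}=u_{i,k}/\max\{\|u_{i,k}\|,\delta\},\\
x_{i,k+1}&=\mathcal P_{\mathcal M}\big(\textstyle\sum_jW_{ij}x_{j,k}-\alpha_kv_{i,k}\big).
\end{aligned}$$

Return $\mathbf x_{k_*}$, where $k_*$ is uniform on $\{k_0,\dots,k_0+K-1\}$.

This is DPRSRM with a warm-up period and with the step clipped in place of $d_{i,k}$. Steps of bounded length are also used in SPIDER [7].

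### 3.3. Main results

**Theorem 3.3 (Critical dimension).**

(a) If $m\le5$, then under Assumption 3.1 an $\epsilon$-stationary tuple can be found with $\widetilde{\mathcal O}(\epsilon^{-1})$ SFO calls in total. Each sample is drawn at a uniformly random node and used at most twice.

(b) Suppose that $\mathcal M$ carries a Morse function whose Hessian, at each critical point, has at least six eigenvalues of the same sign. Then for every $p\ge2$ and all sufficiently small $\epsilon$,

$$\mathsf K_p(\epsilon)\ge\epsilon^{-1-\frac1{400p}}.$$

The hypothesis of (b) holds for the height function on $S^m$ when $m\ge6$. It holds for every Morse function when $m\ge11$.

**Theorem 3.4 (Recursive momentum).** Under Assumptions 3.1 and 3.2, let $k_0$ exceed a threshold that depends only on $\mathcal M,L,\nu,n,W$. Then Algorithm 1 satisfies $\|\mathbf x_{k_*}-\bar{\mathbf x}_{k_*}\|\le\delta$ and, for all $t\ge1$,

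$$\mathbb P\big(\|\operatorname{grad}f(\bar x_{k_*})\|>t\delta\big)\le\frac{4\Lambda_f(\delta)}{n\delta^2K}+\frac Ct .$$

The constant $C$ is independent of the network.

**Corollary 3.5.** For every $\mathcal M$ and $p\ge2$, as $\epsilon\to0$,

$$c\,\epsilon^{-1}\le\mathsf K_p(\epsilon)\le\widetilde{\mathcal O}\Big(\epsilon^{-1-\frac12\min\{1,\frac{m-1}{p-1}\}}\Big).$$

Consequently, the optimal exponent is $1$ if $m\le5$, and it is $1+\Theta(1/p)$ on each manifold covered by Theorem 3.3(b). For analytic $\mathcal M$ and $f$, a total of $\widetilde{\mathcal O}(\epsilon^{-1})$ calls suffices, with a constant depending on $f$.

## 4. Outline of convergence analysis

The lemmas of this section are proved in Appendix A. We use the coordinatewise median of means. In fixed dimension, it estimates the mean of a random vector with variance $\sigma^2$ to accuracy $\gamma$, with failure probability $\eta$, from $\mathcal O((1+\sigma^2/\gamma^2)\log(1/\eta))$ copies.

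### 4.1. Consensus and estimation errors

Assume the hypotheses of Theorem 3.4.

**Lemma 4.1.** On every sample path, $\|\mathbf x_k-\bar{\mathbf x}_k\|=\mathcal O_W(\tau)$ and

$$\mathbf x_{k+1}=(W\otimes I)\mathbf x_k-\alpha_k\mathbf v_k+\mathcal O_W(\tau^2),\qquad\bar x_k=\hat x_k+\mathcal O_W(\tau^2).$$

**Lemma 4.2.** For all $i$ and $k\ge k_0$, we have $\mathbb E\|u_{i,k}-\operatorname{grad}f(\bar x_k)\|^2\le C\delta^2$.

### 4.2. Optimality error

*Proof of Theorem 3.4.* The consensus bound follows from Lemma 4.1 and $\tau=n\delta^2$. Write $G_k=\operatorname{grad}f(\bar x_k)$. Since $\|v_{i,k}\|\le1$ and $\langle u_{i,k},v_{i,k}\rangle\ge\|u_{i,k}\|-\delta$,

$$\langle G_k,v_{i,k}\rangle\ge\|G_k\|-\delta-2\|u_{i,k}-G_k\|.$$

For $k\ge k_0$, Lemma 4.1 gives $\bar x_{k+1}=\bar x_k-\tau\hat v_k+\mathcal O_W(\tau^2)$. By (2.2) and Lemma 4.2,

$$f(\bar x_{k+1})-f(\bar x_k)\le-\tau\|G_k\|+\tau Z_k,\qquad Z_k\ge0,\quad\mathbb EZ_k\le C\delta. \tag{4.1}$$

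Fix $\gamma\ge\delta$ and let $\varphi(y)=|\Sigma_f(2\gamma)\cap(-\infty,y]|$. This function is nondecreasing and 1-Lipschitz, so $\varphi(f(\bar x_k))$ increases by at most $\tau Z_k$ in any step.

If $\|G_k\|\le\gamma$, the gradient norm is at most $2\gamma$ on the geodesic from $\bar x_k$ to $\bar x_{k+1}$, whose length is $\mathcal O_W(\tau)$. All values between $f(\bar x_k)$ and $f(\bar x_{k+1})$ then lie in $\Sigma_f(2\gamma)$. In such a step, $\varphi\circ f$ and $f$ have the same increment. Summing (4.1) yields

$$\mathbb E\big[\|G_{k_*}\|\mathbf 1_{\{\|G_{k_*}\|\le\gamma\}}\big]\le\frac{|\Sigma_f(2\gamma)|}{\tau K}+C\delta .$$

Dividing by $\gamma/2$ bounds $\mathbb P(\gamma/2<\|G_{k_*}\|\le\gamma)$. Sum this bound over all $\gamma=2^j\delta>t\delta$. ∎

*Proof of Corollary 3.5.* The upper bound for $m=1$ follows from Theorem 3.3(a). Otherwise choose a large constant $t$, a small $\delta\asymp\sqrt\epsilon$, and $K\ge16\Lambda_f(\delta)/(n\delta^2)$ using the bounds of Lemma 2.2. With probability at least $1/2$, the output of node 1 has gradient norm at most $\sqrt\epsilon/4$.

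As in [10], make $\mathcal O(\log(1/\epsilon))$ independent runs and estimate the gradient at each output to accuracy $\sqrt\epsilon/8$. All nodes adopt the best candidate. Its gradient norm is at most $\sqrt\epsilon/2$, except with probability $\epsilon/(2G^2)$. This proves the upper bounds.

For the lower bound, take Morse functions $f_\pm$ with disjoint critical sets. Scale them so that their gradients are $L$-Lipschitz and bounded by $\nu$. Give every node the objective $\sqrt q f_\pm$ and the oracle $\xi\operatorname{grad}f_\pm/\sqrt q$, where $\xi$ is Bernoulli with mean $q$. With probability at least $1/2$, the first $\lfloor1/(2q)\rfloor$ answers vanish for both signs. The two expected squared gradient norms therefore sum to at least $cq$. Take $q=3\epsilon/c$. ∎

### 4.3. Dimension at most five

Function values can be estimated at the statistical cost on any four-dimensional set.

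**Lemma 4.3.** Let $R\le C$. Suppose that $S\subset\mathcal M$ has diameter at most $CR$ and is covered by $C(R/\rho)^4$ balls of radius $\rho$ for every $\rho\le R$. Then $\widetilde{\mathcal O}(\gamma^{-2}\log(1/\eta))$ calls produce a function $\tilde f$ that, with probability at least $1-\eta$, differs from $f+\text{const}$ by at most $\gamma R$ on $S$.

For $m\le5$, this applies to geodesic spheres, which separate the manifold.

*Proof of Theorem 3.3(a).* Let $\delta=\sqrt{\epsilon/2}$ and $R_j=2^{-j}R_0$, where $R_0$ is half the injectivity radius. Let $J\ge1$ be least with $2LR_{J-1}\le\delta/2$, and put $\gamma=\delta/(2J)$. We construct open sets $\Omega_j$ and points $x_j\in\Omega_j$ such that

$$\Theta_j(y):=f(y)+j\gamma\operatorname{dist}(y,x_j)>f(x_j)\qquad\text{for all }y\in\partial\Omega_j. \tag{4.2}$$

Start with $\Omega_0=\mathcal M$, whose boundary is empty.

At step $j$, take an $R_j/2$-net of $\Omega_j$ with $\mathcal O(1)$ points. Let $S$ consist of $x_j$ and the geodesic spheres of radius $R_j$ about the net points. By Lemma 4.3 we can estimate $\Theta_j$ on $S$, up to an additive constant, with error $v=\gamma R_j/16$.

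Let $y_*$ minimize the estimate over $S\cap\Omega_j$ to within $v$. Set $x_{j+1}=y_*$ if its estimate is at least $2v$ below that of $x_j$, and $x_{j+1}=x_j$ otherwise. In either case,

$$\Theta_j(x_{j+1})\le f(x_j),\qquad\Theta_j(x_{j+1})\le\inf_{S\cap\Omega_j}\Theta_j+5v.$$

Choose a net point $z$ within $R_j/2$ of $x_{j+1}$, and put $\Omega_{j+1}=\Omega_j\cap B(z,R_j)$. The triangle inequality gives

$$\Theta_{j+1}(y)-f(x_{j+1})\ge\Theta_j(y)-\Theta_j(x_{j+1})+\gamma\operatorname{dist}(y,x_{j+1}).$$

The right side is positive on $\partial\Omega_j$ by (4.2). On $\Omega_j\cap\partial B(z,R_j)$ it is at least $-5v+8v>0$. Thus (4.2) persists.

Finally, $\Theta_J$ attains its minimum over $\overline{\Omega_J}$ at an interior point, where $\|\operatorname{grad}f\|\le J\gamma=\delta/2$. Since $\Omega_J$ has diameter at most $2R_{J-1}$, we get $\|\operatorname{grad}f(x_J)\|\le\delta$. All nodes return $x_J$. Taking $\eta=\epsilon/(2JG^2)$ in each step completes the proof. ∎

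## 5. Lower bound from dimension six

Noise obeying Assumption 3.1 can conceal a feature of height $v$ and width $r$ for about $r^4/v^2$ calls. A tube of radius $r$ in $\mathbb R^6$ has about $r^{-5}$ possible positions. A very thin tube is therefore hard to find, although it is easy to follow once found.

To stop an algorithm from following it, we let the tube branch into a tree whose branches all appear to end. At one tip, a wider depression, the *gate*, leads to the next tree. There are too many tips to test, and reading the slope that leads to the right one costs almost $\epsilon^{-1}$ calls. This slope is the difference of two random fields, one of which is stored inside the tube. It is thus useless to an algorithm that has not reached the tree, and the cost must be paid at almost every tree of a long chain.

### 5.1. Three geometric lemmas

The proofs are in Appendix B. We use coordinates $(s,w)\in\mathbb R\times\mathbb R^5$. The *slope* of a function along a segment is its derivative per unit of $s$.

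**Lemma 5.1 (Folded cylinder).** For small $h>0$ there are a function $\phi$ on $\mathbb R^6$, an embedding $\Gamma$ of $\mathcal C=[-20,S]\times\{|w|\le20\}$ into $\{|x|<5\}$, and an interval $\mathcal I\subset[20,S-20]$ with $|\mathcal I|\asymp S\asymp h^{-3}$. They have the following properties, where $\Phi_0=h^{-4}\phi\circ\Gamma$.

(i) $\|D^l\Gamma\|\le C_lh$ and $\|D^l\Gamma^{-1}\|\le C_lh^{-l}$ for $l\ge1$. For $s\le20$, $\Gamma(s,w)=h(s,w)$.

(ii) $\phi=|x|$ for $|x|\le1$, and $\phi=|x|^2$ for $|x|\ge6$. The function $\phi$ is positive and smooth off the origin. On $1\le|x|\le6$ it satisfies $|\nabla\phi|\ge ch^2$ and $\|D^l\phi\|\le C_lh^{-l}$ for $l\ge0$.

(iii) For $s\ge1$ and $|w|\le10$, we have $\partial_s\Phi_0\ge c\max\{h^{-1},|\nabla\Phi_0|\}$. If also $s\in\mathcal I$, then $\Phi_0$ depends on $s$ alone.

Let $\theta=2^{-2/9}$ and $t_j=\sum_{0\le l<j}\theta^l$, and let $\mathbf e_0,\dots,\mathbf e_4$ be the standard basis of $\mathbb R^5$. For $\varsigma\in\{\pm1\}^N$, put $\varsigma_0=1$ and $\varsigma_{N+1}=0$. Let the path $w_\varsigma$ start at $0$ and have velocity $\varsigma_j\mathbf e_{j\bmod5}$ on $[t_j,t_{j+1}]$, for $0\le j\le N+1$.

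The graphs of these paths form a tree $\mathcal T$. Its edges over $[t_j,t_{j+1}]$ have *generation* $j$. It has $2^N$ tips $(\bar t,e)$, where $\bar t=t_{N+2}<8$. We write $E\prec e$ if the edge $E$ lies on the path to $e$.

**Lemma 5.2 (Tree).** The following hold with constants independent of $N$. Let $E$ be an edge of generation $j$.

(i) $E$ is at distance at least $c\theta^j$ from every edge that it does not touch.

(ii) There is a smooth function $\psi_E$ with slope $-1$ along $E$ and slope $0$ along all other edges. It is supported within distance $1$ of $\mathcal T$ and within $C\theta^j$ of $E$, and $\|D^l\psi_E\|\le C_l\theta^{j(1-l)}$. Any point lies in at most $C$ supports of each generation.

(iii) Within $c\theta^N$ of any tip, $\psi_E$ is an affine function of $s$ alone.

(iv) The function $\Psi_e=2\sum_{E\prec e}\psi_E$ satisfies $|\nabla\Psi_e|\le C_1$ and $\|\nabla^2\Psi_e\|\le C\theta^{-N}$.

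For a closed set $\mathcal S$, consider the function of the distance to $\mathcal S$ that equals $1$ up to $r$, decreases linearly to $0$ at $2r$, and then vanishes. Let $b_{\mathcal S}$ be its convolution with a radially nonincreasing mollifier of radius $\eta r$, where $\eta<1/4$. Along a straight part of $\mathcal S$, it is a nonincreasing function of the distance to that part. It equals $1$ up to distance $r/2$ and vanishes beyond $3r$.

A *star* is a union of at most three rays from $0$ whose unit directions $a_j$ have pairwise nonpositive inner products. Call $\mathbf g\ne0$ *$\gamma$-admissible* if $|\langle\mathbf g,a_j\rangle|\ge\gamma|\mathbf g|$ for all $j$ and exactly one of these inner products is negative.

**Lemma 5.3 (Junction).** For each $\gamma>0$ there are $\eta,c>0$ such that, for every star $\mathcal S$, every $\gamma$-admissible $\mathbf g$ and every $a\ge0$,

$$|\mathbf g-a\nabla b_{\mathcal S}|\ge c\big(|\mathbf g|+a\min\{b_{\mathcal S},1-b_{\mathcal S}\}/r\big).$$

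If $\mathcal S$ is a single ray, then also $\langle x,\nabla b_{\mathcal S}(x)\rangle\le0$.

### 5.2. The hard function

**Parameters.** Fix a small constant $c_1$. Let $N$ be least with $\lambda:=c_1\theta^N\le h^{24}$, and put $r=\lambda^6$ and $A=200(N+2)$. Thus $N\asymp\log(1/h)$ and $2^{-N}\asymp\lambda^{9/2}$.

Choose $s_i=s_1+40(i-1)$ for $1\le i\le J\asymp h^{-3}$, with $[s_1-1,s_J+40]\subset\mathcal I$. In this section, $i$ indexes the trees. Draw the following independently:

- uniformly random tips $e_1,\dots,e_J$;
- offsets $z_2,\dots,z_{J+1}$ uniform in $\{|w|\le\lambda\}$, with $z_1=0$;
- coefficients $X_{i,E}$ uniform in $[0,A]$, for all $i\le J$ and all edges $E$.

Put $\psi_{i,E}(s,w)=\psi_E(s-s_i,w)$ and $Y_{i,E}=X_{i,E}-2\cdot\mathbf 1_{\{E\prec e_i\}}$.

**Tubes and gates.** Gate $i$ occupies five consecutive $s$-intervals of length $\lambda$, called its *phases*. The last one ends at $s_i+\bar t$. Let $\chi_{i,l}(s)$ be a rescaled copy of a fixed smooth nondecreasing step, rising from $0$ to $1$ during phase $l$.

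Let $\mathcal T_i$ consist of $\mathcal T+(s_i,z_i)$ and an *approach* to its root. For $i=1$, the approach is the segment from the origin. For $i\ge2$, it follows the line $w=e_{i-1}+z_i$ from the start of gate $i-1$ to $s=s_{i-1}+20$, and then runs straight to the root. The set $\mathcal T_{J+1}$ consists of the first of these two segments only. Call its endpoint $x_*$.

Let $q(w)$ be a radially nonincreasing bump at scale $\lambda$, equal to $1$ for $|w|\le2\lambda$ and to $0$ for $|w|\ge3\lambda$. With $\chi_{0,4}=1$ and $\chi_{J+1,2}=0$, define

$$b_i=\chi_{i-1,4}(1-\chi_{i,2})\,b_{\mathcal T_i},\qquad q_i=(\chi_{i,2}-\chi_{i,4})\,q(w-e_i),\qquad b=\sum_ib_i+\sum_iq_i .$$

Then $0\le b\le1$.

**Grooves.** These shallow cones remove the stationary points that a gate would otherwise create. Let $\omega$ be smooth, with $\omega=1$ on $[0,1]$, $\omega'<0$ on $(1,4)$, and $\omega=0$ on $[4,\infty)$. For powers of two $\rho\in[r/8,4\lambda]$, let $V_\rho(w)=c_2\rho\,\omega(|w|/\rho)$, where $c_2$ is a small constant. Put

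$$V^{\rm all}=\sum_\rho V_\rho,\qquad V^{\rm in}=\sum_{\rho\le\lambda^2}V_\rho .$$

The radial derivative of $V^{\rm all}$ is at most $-cc_2$ for $r/2\le|w|\le4\lambda$. Define

$$\begin{aligned}V=\sum_{i=1}^J\Big\{&(\chi_{i,1}-\chi_{i,3})\Big[V^{\rm all}(w-e_i-z_i)+\sum_{e\ne e_i}V^{\rm in}(w-e-z_i)\Big]\\&+(\chi_{i,3}-\chi_{i,5})\,V^{\rm all}(w-e_i-z_{i+1})\Big\}.\end{aligned}$$

Since $|V^{\rm all}|\le Cc_2\lambda$, we have $|\nabla V|\le Cc_2$.

**Heights.** Put $C_2=2C_1+1$. Choose a smooth function $\ell(s)$ with $\ell(0)=-2$, $-C_2\le\ell'\le1$ and $|\ell^{(l)}|\le C_l\lambda^{1-l}$ for $l\ge1$. We require:

- $\ell'=1$ from $s_i+2/3$ to the end of phase 2 of gate $i$;
- $\ell'=-C_2$, except between $s_i+1/3$ and the end of phase 3 of gate $i$.

The outside height $\Phi$, the floor height $U$ and the hard function $F$ are

$$\Phi=\Phi_0+\sum_{i,E}X_{i,E}\psi_{i,E},\qquad U=\ell+\sum_i\Psi_{e_i}(s-s_i,w),\qquad F=(1-b)\Phi+bU-V .$$

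Thus $F=\Phi-ab-V$, where the depth

$$a=\Phi-U=\Phi_0-\ell+\sum_{i,E}Y_{i,E}\psi_{i,E} \tag{5.1}$$

satisfies $1\le a\le Ch^{-4}$ on the support of $b$. The function $F$ is smooth because $b=1$ near the origin. It equals $\Phi_0$ near $\partial\mathcal C$.

**Lemma 5.4.** For suitable constants $c_1,\eta,c_2$ and all small $h$, we have $|\nabla F|\ge c$ on $\mathcal C\setminus B(x_*,\lambda)$.

*Proof.* Lemma 5.2 gives $|\nabla(\Phi-\Phi_0)|\le CN^2\ll h^{-1}$. This settles all points outside the support of $b$.

*Step 1: outside phases 2–4 of the gates.* Near the point under consideration, $b=b_{\mathcal T_i}$, and $\mathcal T_i$ coincides with a translated star. Use the star at a vertex if one lies within distance $\lambda$. Otherwise use the line through the nearby edge, viewed as two opposite rays.

For small $c_1$, Lemma 5.2(iv) shows that moving by $2\lambda$ changes the slopes of $\Psi_{e_i}$ by at most $1/2$. Hence, in the directions of the nearby edges, $U$ has slope at most $-1/2$ along the approach and the path to $e_i$, and at least $1/2$ along all other edges. Exactly one ray of the star therefore descends. Since $|\nabla U|\le C_1+C_2$, the vector $\nabla U$ is $\gamma$-admissible for a fixed $\gamma$.

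Except in $B(0,\lambda)$, the same holds for $\nabla\Phi$ by Lemma 5.1, because exactly one ray points toward smaller $s$. Choose $\eta$ by Lemma 5.3. We have

$$\nabla(F+V)=\nabla\Phi-a\nabla b-b\nabla a=\nabla U-a\nabla b+(1-b)\nabla a .$$

Use the first expression when $b\le1/2$ and the second when $b\ge1/2$. As $|\nabla a|\le Ch^{-4}\ll1/r$, Lemma 5.3 absorbs the last term. It gives $|\nabla(F+V)|\ge c_3$, with $0<c_3\le1$ independent of $c_2$.

The remaining case is $B(0,\lambda)\cap\{b\le1/2\}$. There the last assertion of Lemma 5.3 shows that the radial derivative of $F$ is at least $h^{-3}/2-C_2$. Now choose $c_2$ so that $|\nabla V|\le c_3/2$.

*Step 2: phases 2–4 of gate $i$.* Only the regions $|w-e|\le3\lambda$ around the tips matter. In them, $\Phi$ and $U$ depend on $s$ alone.

If $e\ne e_i$, then $\partial_sb\le0$, and $\partial_sU=1$ wherever $b>0$. Thus $\partial_sF\ge1/2$.

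Let $e=e_i$, so that $\partial_sU\le-1$. Where $b=1$, we have $\nabla b=0$ and $\partial_sF\le-1/2$. Where $b<1$, differentiate in $w$ radially away from the center $e_i+z_i$, $e_i$ or $e_i+z_{i+1}$, in phase 2, 3 or 4 respectively.

In each case $b$ is nonincreasing in this direction. This uses that the center lies in the ball on which $q(\cdot-e_i)=1$. In phases 2 and 4, the distance to the center lies in $[r/2,4\lambda]$, so $V$ decreases at rate at least $cc_2$. In phase 3, we have $|w-e_i|\ge2\lambda$. The direction then makes an angle of at most $30^\circ$ with the radial directions of both grooves, and $V$ is their convex combination. In all three phases, $F$ increases at rate at least $cc_2$. ∎

### 5.3. The hard oracle

*Proof of Theorem 3.3(b).*

*Step 1: transfer to $\mathcal M$.* Let $\mathcal F=h^4F\circ\Gamma^{-1}$ on $\Gamma(\mathcal C)$, and $\mathcal F=\phi$ elsewhere. Then $\mathcal F-|x|^2$ is bounded independently of $h$ and supported in $\{|x|\le6\}$. By Lemmas 5.1 and 5.4, $|\nabla\mathcal F|\ge ch^3$ outside $\Gamma(B(x_*,\lambda))$.

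Near each critical point, the given Morse function equals $|x|^2+Q(y)$ up to an additive constant and a nonzero factor. Here $(x,y)\in\mathbb R^6\times\mathbb R^{m-6}$ and $Q(y)=\sum\pm y_j^2$. After rescaling, these disjoint charts contain any prescribed ball.

In each chart, add $\chi(y)(\mathcal F(x)-|x|^2)$ to the quadratic form, where $\chi$ is a fixed cutoff equal to $1$ on a large ball. If that ball is large enough, $\nabla Q$ dominates the $y$-derivative wherever $\chi\ne1$. For $m=6$ no cutoff is needed.

Set $\delta=h^{150p}$, and let $f$ be the modified Morse function times $\delta h^{-3}$. Then

$$\|f\|_{C^p}\le C\delta h^{-3}(hr)^{-p}\le Ch^{5p-3}\to0.$$

Moreover, $\|\operatorname{grad}f\|\ge c\delta$ except in the *target*. This is the set of chart points with $x\in\Gamma(B(x_*,\lambda))$.

*Step 2: the noise.* The function $F$ is the sum of $\Phi_0-ab_1$ and the following *pieces* $P$. Each has $C^2$ norm at most $CM_P$.

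| Type | Piece with index $i$ | $M_P$ |
|---|---|---|
| 1 | $X_{i,E}\psi_{i,E}$, for $E$ of generation $j$ | $N\theta^{-j}$ |
| 2 | $-aq_i$, plus the terms of $-V$ in gate $i$ with $\rho>\lambda^2$ | $h^{-4}\lambda^{-2}$ |
| 3 | for one $\rho\le\lambda^2$, all terms of $-V$ with scale $\rho$ and offset $z_i$ | $\rho^{-1}$ |
| 4 | $-ab_i$, for $i\ge2$ | $h^{-4}r^{-2}$ |

Let $\pi_0=N^2\delta^2/h^2$ and $\pi_P=\pi_0M_P^2$, which is less than $1$ for small $h$. A sample $\xi$ consists of independent Bernoulli variables $\xi_P$ with means $\pi_P$. Every node returns the gradient of $f$ with each piece multiplied by $\xi_P/\pi_P$.

This oracle is unbiased. On $\mathcal M$, a piece has $C^2$ norm at most $C\delta M_P/h$, and at most $CN$ pieces overlap. The first two derivatives of the noise therefore have second moments at most $CN\delta^2/(h^2\pi_0)=C/N$. Integration along geodesics gives Assumption 3.1 for small $h$.

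Say that a call *exposes* $P$ if its point lies in the support of $P$ and its sample has $\xi_P=1$.

*Step 3: a reference oracle.* Consider an algorithm that makes at most $K=c_4J/(N^2\pi_0)$ calls, with $c_4$ small. We may condition on its internal randomness. Let $K_i$ count its calls at chart points in the slab $s_i-1\le s\le s_i+9$ of the cylinder. Some fixed index $I$ has $\mathbb EK_I\le K/J$. With $n_0=10K/J$, we get $\mathbb P(K_I>n_0)\le0.1$.

Put $Y'_E=Y_{I,E}\bmod A$. The vector $Y'$ is uniform on a cube and independent of $e_I$. It equals $(Y_{I,E})_E$ except with probability at most $2(N+2)/A=0.01$.

Define a reference oracle by two changes:

- Use $Y'_E$ in place of $X_{I,E}$ in the pieces of type 1, and in place of $Y_{I,E}$ in (5.1).
- Delete the pieces of type 2 with $i\ge I$, and those of types 3 and 4 with $i>I$.

The terms of (5.1) with $i>I$ vanish on every remaining tube and gate. The reference run is therefore independent of $(e_i)_{i\ge I}$, of $(z_i)_{i>I}$, and of the Bernoulli variables of the deleted pieces.

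*Step 4: the two runs agree.* We bound three events in the reference run.

(a) *Some call exposes a deleted piece.* A fixed point lies in the support of a deleted piece of type 2 with probability at most $2^{-N}$, by the randomness of $e_i$. For types 3 and 4, the bounds are $C(\rho/\lambda)^5$ and $C(r/\lambda)^5$. They follow from the randomness of $z_i$, since only $\mathcal O(1)$ edges pass within $2\lambda$ of a point. At most two indices $i$ are relevant at each point. The probability of exposure per call is thus at most

$$C\pi_0\Big(h^{-8}\lambda^{1/2}+\sum_{\rho\le\lambda^2}\frac{\rho^3}{\lambda^5}+\frac{h^{-8}r}{\lambda^5}\Big)\le C\pi_0h^4.$$

So this event has probability $\mathcal O(h)$.

(b) *One of the first $n_0$ calls in slab $I$ exposes a piece of type 1 with $E\prec e_I$.* When a Bernoulli variable is first consulted, it is independent of the past. Even if samples are reused, these calls therefore expose at most $Cn_0\pi_0N^2\theta^{-2j}$ distinct edges of generation $j$ in expectation. Independently of the run, a given edge of that generation satisfies $E\prec e_I$ with probability at most $2^{1-j}$. Since $2\theta^2>1$, the event has probability at most $Cn_0\pi_0N^2=10Cc_4$. This is at most $0.1$ for small $c_4$.

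(c) *The point $\bar x$ of the output lies in the target.* By the randomness of $e_J$, this has probability at most $2^{-N}$.

Suppose that none of these events occurs, that $Y'=(Y_{I,E})_E$, and that $K_I\le n_0$ in the true run. The two oracles then differ only in the deleted pieces and in the pieces of type 1 with index $I$ and $E\prec e_I$. By induction on the calls, the two runs coincide, so the true output misses the target. For small $h$ this happens with probability at least $1/2$.

Some instance therefore has $\mathbb E\|\operatorname{grad}f(\bar x)\|^2\ge c\delta^2$. Choose $h$ so that $c\delta^2=2\epsilon$. For small $\epsilon$,

$$\mathsf K_p(\epsilon)>K\ge\frac{c}{N^4h\delta^2}\ge\frac{c\,\epsilon^{-1-1/(300p)}}{\log^4(1/\epsilon)}\ge\epsilon^{-1-1/(400p)}.\qquad∎$$

## 6. Conclusions and Limitations

Up to logarithms, finding a stationary point costs no more than estimating one gradient through dimension five. From dimension six on it can cost polynomially more. Smoothness of order $p$ reduces the excess exponent to order $1/p$, and recursive momentum achieves this order.

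We have not determined the constant in the excess exponent, and we made no attempt to optimize the number $400$. For $6\le m\le10$, manifolds that fail the Morse condition remain open. The constants may grow exponentially with $m$. The method of Section 4.3 routes queries across the network and stores its estimates; only Algorithm 1 is a constant-memory gossip method.

## References

[1] D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* 11 (1983).

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, *Math. Program.* 199 (2023).

[3] S. Bubeck, D. Mikulincer, How to trap a gradient flow, *COLT*, 2020.

[4] S. Chen, A. Garcia, M. Hong, S. Shahrampour, Decentralized Riemannian gradient descent on the Stiefel manifold, *ICML*, 2021.

[5] A. Cutkosky, F. Orabona, Momentum-based variance reduction in non-convex SGD, *NeurIPS*, 2019.

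[6] K. Deng, J. Hu, Decentralized projected Riemannian stochastic recursive momentum method for smooth optimization on compact submanifolds, arXiv:2412.02382.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator, *NeurIPS*, 2018.

[8] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash, Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality, *NeurIPS*, 2022.

[9] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth, The complexity of making the gradient small in stochastic convex optimization, *COLT*, 2019.

[10] S. Ghadimi, G. Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, *SIAM J. Optim.* 23 (2013).

[11] S. Heinrich, Multilevel Monte Carlo methods, in *Large-Scale Scientific Computing*, Springer, 2001.

[12] A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, *COLT*, 2023.

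[13] J. Hu, K. Deng, Improving the communication in decentralized manifold optimization through single-step consensus and compression, arXiv:2407.08904.

[14] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[15] W. Ou, A. Paudice, X. Wang, Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, arXiv:2612.42959.

[16] Y. Sun, C. Bao, Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.46252.

[17] S. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993).

[18] R. Xin, U. Khan, S. Kar, A hybrid variance-reduced method for decentralized stochastic non-convex optimization, *ICML*, 2021.

[19] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983).

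[20] J. Zhang, H. Zhang, S. Sra, R-SPIDER: A fast Riemannian stochastic optimization algorithm with curvature independent rate, arXiv:1811.04194.

[21] H. Zhou, C. Liu, T. Suzuki, Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689.

## Appendix A. Proofs for Section 4

*Proof of Lemma 4.1.* Put $\beta_k=\|\mathbf x_k-\hat{\mathbf x}_k\|$. The point projected by node $i$ differs from $x_{i,k}$ by a vector of norm at most $2\beta_k+\tau$. By (2.1), the normal part of this vector is $\mathcal O(\beta_k^2)$, and the projection moves the point by at most $C(\beta_k+\tau)^2$. Thus

$$\beta_{k+1}\le\sigma_2\beta_k+\sqrt n\,\tau+C\sqrt n(\beta_k+\tau)^2 .$$

For small $\tau$, induction gives $\beta_k\le2\sqrt n\,\tau/(1-\sigma_2)$. The same use of (2.1) gives $\|\bar x_k-\hat x_k\|\le C\beta_k^2$. ∎

*Proof of Lemma 4.2.* Write $\|\cdot\|_2$ for the root mean square norm. The errors $e_{i,k}=d_{i,k}-\operatorname{grad}f_i(x_{i,k})$ satisfy $e_{i,k}=(1-\tau_k)e_{i,k-1}+\zeta_{i,k}$. Given the past, the $\zeta_{i,k}$ are centered and independent across nodes, and

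$$\|\zeta_{i,k}\|_2\le\tau_k\nu+L\|x_{i,k}-x_{i,k-1}\|_2. \tag{A.1}$$

Since $\tau_0=1$ and $(1-\tau_k)\tau_{k-1}\le\tau_k$, induction shows that

$$a_k\le(1-\tau_k)^2a_{k-1}+B\tau_k^2\ \text{ for all }k\quad\Longrightarrow\quad a_k\le B\tau_k. \tag{A.2}$$

We first obtain bounds that depend on the network. Lemma 4.1 and (A.1) give $\|\zeta_{i,k}\|_2=\mathcal O_W(\tau_k)$, so $\|e_{i,k}\|_2=\mathcal O_W(1)$ by (A.2). For $k\ge1$,

$$d_{i,k}-d_{i,k-1}=\operatorname{grad}f_i(x_{i,k})-\operatorname{grad}f_i(x_{i,k-1})-\tau_ke_{i,k-1}+\zeta_{i,k}.$$

Hence $\|\mathbf d_k-\mathbf d_{k-1}\|_2=\mathcal O_W(\tau_k)$, and this also holds for $k=0$. Tracking preserves $\hat s_k=\hat d_k$, and $\tau_j\le(k-j+1)\tau_k$ for $j\le k$. Therefore

$$\|\mathbf s_k-\hat{\mathbf d}_k\|_2\le\sum_{j\le k}\sigma_2^{k-j}\,\mathcal O_W(\tau_j)=\mathcal O_W(\tau_k).$$

For $k\ge k_0$, the Lipschitz continuity of $P_x$ now yields

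$$\|u_{i,k}-P_{\bar x_k}\hat d_k\|_2=\mathcal O_W(\tau). \tag{A.3}$$

We next remove the network from the leading constant. The map $u\mapsto u/\max\{\|u\|,\delta\}$ is $1/\delta$-Lipschitz. So (A.3) gives $\|\mathbf v_k-\hat{\mathbf v}_k\|_2=\mathcal O_W(\sqrt\tau)$ for $k\ge k_0$. Inserting this into the recursion of Lemma 4.1 gives $\|\mathbf x_k-\hat{\mathbf x}_k\|_2=\mathcal O_W(\tau^{3/2})$. For small $\tau$ it follows that $\|x_{i,k+1}-x_{i,k}\|_2\le2\tau$.

By (A.1) and conditional independence, $\|\hat\zeta_k\|_2^2\le C\tau_k^2/n$. Thus (A.2) gives $\|\hat e_k\|_2^2\le C\delta^2$ for $k\ge k_0$. Finally, $\hat d_k=\operatorname{grad}f(\bar x_k)+\hat e_k+\mathcal O_W(\tau)$, and (A.3) finishes the proof. ∎

*Proof of Lemma 4.3.* Put $\rho_j=2^{-j}R$. Let $N_0=\{y_0\}\subset S$, and for $j\ge1$ let $N_j\subset S$ be a $\rho_j$-net with at most $C16^j$ points. Give each $y\in N_j$ a parent $y'\in N_{j-1}$ within distance $C\rho_j$.

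Write $T_y(x)=f(y)+\langle\operatorname{grad}f(y),x-y\rangle$. By (2.2), $|f(x)-T_y(x)|\le C\rho_j^2$ when $y\in N_j$ is nearest to $x\in S$. Stop at the first level $H$ at which this bound is at most $\gamma R/2$. We have

$$T_y(x)-T_{y'}(x)=\big[f(y)-T_{y'}(y)\big]+\langle\operatorname{grad}f(y)-\operatorname{grad}f(y'),x-y\rangle. \tag{A.4}$$

Let $\kappa:[0,1]\to\mathcal M$ be a minimizing geodesic from $y'$ to $y$, and let $t$ be uniform on $[0,1]$. The bracket and the gradient difference in (A.4) have the unbiased estimators

$$\langle g(\kappa(t),\xi)-g(y',\xi),\kappa'(t)\rangle\qquad\text{and}\qquad g(y,\xi)-g(y',\xi).$$

Their second moments are at most $C\rho_j^4$ and $C\rho_j^2$. We can therefore estimate (A.4) to accuracy $\gamma R/(2H+2)$, simultaneously for all $x$ within $C\rho_j$ of $y$, with $\widetilde{\mathcal O}(1+\rho_j^4/(\gamma R)^2)$ calls.

For $1\le j\le H$ we have $\rho_j^2\ge c\gamma R$. Hence level $j$ costs $\widetilde{\mathcal O}(16^j\rho_j^4/(\gamma R)^2)=\widetilde{\mathcal O}(R^2/\gamma^2)$ calls. Estimating $T_{y_0}-f(y_0)$ on $S$ to the same accuracy costs $\widetilde{\mathcal O}(\gamma^{-2})$.

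Define $\tilde f(x)$ by summing the estimates along the chain of ancestors of the point of $N_H$ nearest to $x$. A union bound over the polynomially many net points proves the claim. ∎

## Appendix B. Proofs for Section 5

*Proof of Lemma 5.1.* Write $x=(x_1,x')$. Let $\varrho$ be smooth, with $\varrho'>0$, $\varrho(t)=t$ for $t\le5$, and $\varrho(t)=t^2$ for $t\ge6$. Put

$$\phi_0(x)=\varrho(|x|)-\chi_1(x_1)\,\chi_2(|x'|/\kappa)\,(|x|-x_1).$$

Here $\chi_1$ is a cutoff supported in $(1,4.5)$ and equal to $1$ on $[2,4]$. The cutoff $\chi_2$ is supported in $[0,2)$ and equals $1$ on $[0,1]$. For a small constant $\kappa$, we have $\partial_1\phi_0\ge1/2$ on the support of the correction. Also $\phi_0=x_1$ on $[2,4]\times\{|x'|\le\kappa\}$.

Take a polygonal curve that follows the $x_1$-axis up to $x_1=5/2$. Let it then snake through a cubic grid of spacing $Bh$ in $\{5/2\}\times[0,\kappa/2]^3\times\{0\}^2$, where $B$ is a large constant. Finally let it continue for length $1/4$ in the $x_1$-direction. Its length is of order $h^{-2}$ and at most $h^{-2}/2$.

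Round each corner at scale $Bh$ with a copy of a fixed smooth arc, keeping $x_1$ nondecreasing. Then add to $x_1$ the arclength from the origin multiplied by $h^2$. This does not decrease distances between points of the curve.

Parametrize the result by arclength as $\gamma$, with $\gamma(0)=0$. It has $\gamma_1'\ge h^2/2$ and curvature at most $C/(Bh)$. Points that are at least $Bh$ apart along the curve are at least $cBh$ apart in space.

Let $\mathbf n_j$ be the parallel normal frame, defined by $\mathbf n_j'=-\langle\gamma'',\mathbf n_j\rangle\gamma'$ and equal to the coordinate frame at $0$. Put

$$\Gamma(s,w)=\gamma(hs)+h\sum_jw_j\mathbf n_j(hs).$$

For large $B$ this is an embedding satisfying (i), and $\partial_s\Gamma=h(1+\mathcal O(1/B))\gamma'$ with a scalar factor. In particular, $\partial_s(\phi_0\circ\Gamma)\ge ch^3$ for $s\ge1$.

On the part of the tube with $x_1\ge2$, define $\phi$ by

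$$\phi(\Gamma(s,w))=\chi_2(|w|/10)\,\gamma_1(hs)+\big(1-\chi_2(|w|/10)\big)\,\phi_0(\Gamma(s,w)).$$

Set $\phi=\phi_0$ elsewhere. The modification is trivial on the two straight legs, so $\phi$ is smooth off the origin. It preserves the lower bound on the $s$-derivative. Parts (ii) and (iii) follow. ∎

*Proof of Lemma 5.2.* Suppose that $\varsigma$ and $\varsigma'$ first differ at index $l$. Since $\theta^5<1/2$, later motion in coordinate $l\bmod5$ cannot undo this difference. Thus

$$|w_\varsigma(s)-w_{\varsigma'}(s)|\ge c\min\{s-t_l,\theta^l\}\qquad(s\ge t_l). \tag{B.1}$$

Suppose that an edge $E'$ comes within a small multiple of $\theta^j$ of $E$. Comparing $s$-coordinates, its generation is $j-1$, $j$ or $j+1$. If the two edges lie on a common path, they touch. Otherwise (B.1) and the speed bound $|w_\varsigma'|\le1$ force them to be siblings. This proves (i). In the same way, the descendants of $E$ are at distance at least $c\theta^j$ from all edges other than $E$ and its descendants.

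Let $\psi$ be the continuous function on $\mathcal T$ that vanishes at the root and has the slopes in (ii). Take a partition of unity subordinate to balls $B$ of radius $\kappa\theta^j$ with bounded overlap, where $\kappa$ is a small constant. On $\mathcal T\cap10B$, the function $\psi$ agrees with an affine function, chosen as follows.

- If $10B$ misses $E$, take the constant value of $\psi$ there, or $0$ if $10B$ misses $\mathcal T$.
- If $10B$ meets $E$ and no other edge, take an affine function of $s$.
- Otherwise $10B$ meets only edges at one endpoint of $E$. Their directions are linearly independent, because consecutive generations move along different axes or not at all. Only finitely many configurations occur, so the prescribed slopes are realized by an affine function with bounded gradient.

Gluing these affine functions gives $\psi_E$ and its derivative bounds. The bounded overlap in (ii) follows from (i).

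Within $c\theta^j$ of a tip, $\psi_E$ is constant unless $E$ ends at that tip, in which case it is affine in $s$. This proves (iii). It also shows that, for $E\prec e$ and $j\le N$, the gradient $\nabla\psi_E$ is supported at distance between $c\theta^j$ and $C\theta^j$ from the tip. These annuli have bounded overlap, which gives the gradient bound in (iv). The Hessian bound follows by summation. ∎

*Proof of Lemma 5.3.* By scaling, take $r=|\mathbf g|=1$, and write $b=b_{\mathcal S}$. Let $\Pi$ be the nearest-point map of $\mathcal S$, defined almost everywhere, and put $D(y)=|y-\Pi y|$. Differentiating the convolution gives $-\nabla b(x)=\mu\,\mathbf n$ with $\mu\ge0$. Here $\mathbf n$ is an average of the vectors $y-\Pi y$ over points with $|y-x|\le\eta$ and $1\le D(y)\le2$.

The number $\mu$ is at least half the mollifier mass of this set of points. The ball $B(x,\eta)$ misses $\{D\le1\}$ or $\{D\ge2\}$, so $\mu\ge\frac12\min\{b,1-b\}$. It therefore suffices to prove, for small $\eta$ and $\mu>0$, that

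$$|\sigma\mathbf g+(1-\sigma)\mathbf n|\ge c\qquad(0\le\sigma\le1). \tag{B.2}$$

If $|x|\ge10$, only one ray $a_j$ is nearby. Then $\mathbf n\perp a_j$ and $|\mathbf n|\ge1/2$, while $|\langle\mathbf g,a_j\rangle|\ge\gamma$. So (B.2) holds.

If (B.2) fails for $|x|\le10$, let $\eta\to0$ and pass to a limit by compactness. We obtain a star, an admissible $\mathbf g$, and a point $x$ with $D(x)\ge1$ such that

$$\sigma\mathbf g+(1-\sigma)\mathbf n=0,\qquad\mathbf n=x-t\sum_j\mu_ja_j,\qquad t=\max\{0,\max_j\langle x,a_j\rangle\}.$$

Here $(\mu_j)$ is a probability vector supported on the rays nearest to $x$. Clearly $\sigma<1$. There are three cases.

- If $t=0$, then $\mathbf n=x\ne0$, so $\sigma>0$. Pairing with the direction on which $\mathbf g$ is negative gives a negative number.
- If $t>0$ and some $\mu_j=1$, then $\mathbf n\ne0$, so $\sigma>0$. Since $\mathbf n\perp a_j$, pairing with $a_j$ gives a nonzero number.
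- Otherwise, some $j$ with $0<\mu_j<1$ has $\langle\mathbf g,a_j\rangle>0$. Also $\langle\mathbf n,a_j\rangle=t\sum_l\mu_l(1-\langle a_l,a_j\rangle)>0$, so pairing with $a_j$ gives a positive number.

Each case is a contradiction, which proves (B.2).

Finally, for a single ray we have $\Pi y\perp y-\Pi y$. Hence $\langle x,y-\Pi y\rangle\ge D(y)^2-\eta D(y)\ge0$, which gives the last assertion. ∎
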